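\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\Large\bf Enforceability of Terminal Constraints in Linear-quadratic\\ Stochastic Stackelberg Differential Games}
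\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} This paper asks which constraints the leader of a linear-quadratic stochastic Stackelberg differential game can enforce through the follower's best response. Both players control the drift, the noise is scalar and multiplicative, and the follower's cost is uniformly convex with bounded, possibly random and indefinite, weights. For a state equation with constant coefficients, two properties are studied: every finite independent family of terminal affine constraints can be met, and the terminal state can be made zero almost surely. Each property holds for \emph{some} follower if and only if the two players are jointly approximately controllable and the leader actuates a direction whose noise she also actuates. In that case both hold for an open dense set of deterministic $\theta$-H\"older state weights, for every $\theta\in(0,1)$, although they may fail for all Lipschitz ones. For a leader with one input, each holds against \emph{every} follower if and only if an extended matching condition holds as well. For generic state equations, the first property holds against every follower if the leader actuates more than half of the state dimensions, and against none otherwise. Finally, for random coefficients with nondegenerate input matrices and a fixed family of affine constraints, we determine when the matrix of the leader's dual problem is positive definite for generic followers.
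\end{minipage}
\end{center}

\section{Introduction}

Let $\R^{n\times m}$ be the space of real $n\times m$ matrices and $\Sn$ the space of symmetric $n\times n$ matrices. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for Euclidean inner products and norms, $I$ for an identity matrix, and $\ee_1,\dots,\ee_n$ for the standard basis of $\R^n$. The range of a matrix $M$ is $\im M$, and $M^{-1}V$ is the preimage of a subspace $V$.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\F=\{\F_t\}$. We consider the controlled stochastic differential equation (SDE, for short)
\begin{equation}\label{state}
dX=[AX+B_1u_1+B_2u_2]dt+CX\,dW,\quad t\in[0,T],\qquad X(0)=\xi\in\R^n.
\end{equation}
Here $u_1$ is the $\R^{m_1}$-valued strategy of the follower (he), and $u_2$ is the $\R^{m_2}$-valued strategy of the leader (she). The coefficients are bounded and progressively measurable. We call $(A,B_1,B_2,C)$ the \emph{plant}, and call it \emph{constant} if it depends on neither $t$ nor $\omega$. For a Euclidean space $\mathcal H$, the following spaces are used.
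\begin{itemize}
\item $\LL^2_{\F_T}(\Omega,\mathcal H)$ and $\LL^2_{\F}([0,T],\mathcal H)$: the Hilbert spaces of square integrable $\F_T$-measurable variables and progressively measurable processes. Their inner products and norms are written $\ip{\cdot}{\cdot}_2$ and $\|\cdot\|$.
\item $\LL^\infty_{\F}([0,T],\mathcal H)$: the bounded progressively measurable processes, with the essential supremum norm.
\item $C^\theta([0,T],\mathcal H)$: the deterministic $\theta$-H\"older functions, with the H\"older norm.
\end{itemize}
We set $\U_i=\LL^2_{\F}([0,T],\R^{m_i})$, $\E_t=\E[\,\cdot\,|\F_t]$ and $\|F\|_{s,t}^2=\E\int_s^t|F|^2dr$. The constant $K$ may change from line to line.

In a linear-quadratic stochastic Stackelberg differential game (LQ-SSDG, for short), the leader announces $u_2$, the follower minimizes a quadratic cost, and the leader optimizes against this response; see Yong \cite{Yong}. Constraints were introduced in \cite{FHH,FH,ZZ}, among others. Building on \cite{Gou1}, Gou, Huang, Long and Kang \cite{Gou2} treated finitely many affine constraints which involve the follower's response. They assume a Slater condition and obtain a unique multiplier when a certain matrix $S_0$ is positive definite. They leave the positive definiteness of $S_0$ for further research.

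Both conditions concern one basic question: can the leader still move the constrained quantities once the follower has reacted? For terminal constraints this is a question of controllability. For a single controller, algebraic criteria are due to Peng \cite{Peng}, Buckdahn, Quincampoix and Tessitore \cite{BQT}, and Goreac \cite{Goreac}, and a Kalman-type classification was recently given by L\"u and Wang \cite{LW}. Nothing is claimed here for that case. Controllability in the presence of an optimizing follower goes back to Lions \cite{Lions}. Many results for partial differential equations, such as \cite{AFS}, assume that the follower's control is sufficiently expensive. The closest finite-dimensional work is that of Zhang and Guo \cite{ZG1,ZG2}, who give algebraic controllability tests for a regulator facing agents with prescribed costs.

We ask which plants let the leader enforce terminal constraints for some, for most, or for all costs of the follower. We know of no earlier classification of this kind. The following example shows that the answer cannot be read off from tests for constant weights.

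\begin{example}\label{ex0}
Let $u_2$ be scalar, $u_1=(u_{11},u_{12},u_{13})^\top$, and
\[
dX_1=(u_2+u_{11})dt,\qquad dX_2=(X_1+u_{12})dt,\qquad dX_3=(X_1+u_{13})dt+X_3\,dW.
\]
Suppose that the follower minimizes $\E\int_0^T(\ip{D_1X}{X}+|u_1|^2)dt$ with a deterministic $D_1(t)>0$. If $D_1$ is Lipschitz, there is a single nontrivial terminal affine constraint which the leader cannot meet. On the other hand, fix $\theta\in(0,1)$. For an open dense set of such $D_1$ in $C^\theta$, she can meet every finite independent family of terminal constraints. She can also force $X(T)=0$ almost surely, and bring the follower's response arbitrarily close to any prescribed process. These claims are proved in Section 5.
\end{example}

The main difficulty is that the follower reacts to the leader's future actions, so the dual equation is a coupled forward-backward SDE (FBSDE, for short). Its martingale integrand can be used to keep nonzero solutions out of the leader's sight. Our key observation is that this integrand cannot compensate for a weight which is rough in time. The contributions are as follows.
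\begin{itemize}
\item \emph{Some followers.} For constant plants, Theorem \ref{some} gives a necessary and sufficient algebraic condition for terminal constraints to be enforceable for some follower. They are then enforceable for generic followers. The reason is that one suitable input lets the leader take over all the actuators of a follower with a rough weight (Corollary \ref{takeover}).
\item \emph{All followers.} For constant plants and a leader with one input, Theorem \ref{every} characterizes enforceability against every follower, with no assumption that his control is expensive. For generic constant plants with any number of inputs, Theorem \ref{majority} gives a majority rule for affine constraints.
\item \emph{The matrix $S_0$.} These theorems decide, in the cases they cover, whether $S_0>0$ for all independent terminal constraints. Theorem \ref{fixed} decides whether $S_0>0$ for generic followers when the plant is random, $B_1$ is injective, $B_2\ne0$, and one general family of constraints is fixed.
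\end{itemize}

Section 2 formulates the problem. Section 3 derives the dual FBSDE and estimates for it. Section 4 proves the main results. Section 5 gives two examples, and Section 6 concludes.

\section{Preliminaries}

The cost functionals of the follower and the leader are
\[
J_i(\xi;u_1,u_2)=\E\Big[\int_0^T\big(\ip{D_iX}{X}+\ip{E_iu_i}{u_i}\big)dt+\ip{G_iX(T)}{X(T)}\Big],\qquad i=1,2.
\]
All weights are bounded and symmetric, $D_i$ and $E_i$ are progressively measurable, and $G_i$ is $\F_T$-measurable. We use the first convexity condition of \cite{Gou2}.

\medskip\noindent$(\mathbf{H1})$ There is $\epsilon_1>0$ such that $J_1(0;u_1,0)\ge\epsilon_1\|u_1\|^2$ for all $u_1\in\U_1$.\medskip

By a \emph{follower} we mean a triple $(D_1,E_1,G_1)$ satisfying $(\mathbf{H1})$. He has a unique best response $u_1^*$, with state $X^*$, and both are bounded linear functions of $(\xi,u_2)$. The leader's constraints are equalities or inequalities between numbers $a_i$ and
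\begin{equation}\label{rho}
\rho_i(u_2)=\ip{X^*}{\alpha_i}_2+\ip{u_1^*}{\beta_i}_2+\ip{u_2}{\gamma_i}_2+\ip{X^*(T)}{\delta_i}_2,\qquad i=1,\dots,l,
\end{equation}
where $\alpha_i,\beta_i,\gamma_i,\delta_i$ belong to the corresponding $\LL^2$ spaces. A constraint is \emph{terminal} if $\alpha_i$, $\beta_i$ and $\gamma_i$ vanish. We write $\rho_i(u_2)=\rho_i(0)+\ip{u_2}{\widetilde\rho_i}_2$, where $\widetilde\rho_i\in\U_2$ does not depend on $\xi$. The next condition is needed only to define $S_0$ and the equilibrium.

\medskip\noindent$(\mathbf{H2})$ The self-adjoint operator $M_2$ given by $\ip{M_2u_2}{u_2}_2=J_2(0;u_1^*,u_2)$ satisfies $M_2\ge\epsilon_2I$ for some $\epsilon_2>0$.\medskip

Under $(\mathbf{H2})$, the dual function $\inf_{u_2}[J_2(\xi;u_1^*,u_2)+2\ip{\rho(u_2)-a}{\lambda}]$ is quadratic in $\lambda\in\R^l$. As in \cite[Proposition 4.2]{Gou2}, its quadratic part is denoted by $-\ip{S_0\lambda}{\lambda}$. Completing the square gives $(S_0)_{ij}=\ip{M_2^{-1}\widetilde\rho_i}{\widetilde\rho_j}_2$. Hence
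\begin{equation}\label{S0}
S_0>0\iff\widetilde\rho_1,\dots,\widetilde\rho_l\text{ are linearly independent}\iff\rho(\U_2)=\R^l.
\end{equation}
In this case the Slater condition holds for every $a$. The second equivalence does not involve $(\mathbf{H2})$.

\begin{defn}
For a given plant and follower, we consider two properties.
\begin{itemize}
\item[(AE)] \emph{Affine enforceability.} For every $\xi$, all linearly independent $\delta_1,\dots,\delta_l\in\LL^2_{\F_T}(\Omega,\R^n)$ and every $a\in\R^l$, some $u_2\in\U_2$ gives $\ip{X^*(T)}{\delta_i}_2=a_i$ for all $i$.
\item[(NE)] \emph{Null enforceability.} For every $\xi$, some $u_2\in\U_2$ gives $X^*(T)=0$ almost surely.
\end{itemize}
\end{defn}

\begin{prob}\label{problem}
Find the plants for which (AE), respectively (NE), holds for some follower, for generic followers, and for every follower.
\end{prob}

\begin{remark}
Property (AE) says that the terminal states $X^*(T)$ are dense in $\LL^2_{\F_T}(\Omega,\R^n)$. Under $(\mathbf{H2})$, it also says that $S_0>0$ for every finite independent family of terminal constraints. Under $(\mathbf{H2})$, either property gives a unique Stackelberg equilibrium for the corresponding constraints, since the leader then minimizes a uniformly convex functional over a nonempty closed convex set.
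\end{remark}

For a constant plant and a subspace $V\subset\R^n$, put
\[
\B_i=\im B_i,\qquad V^\circ=V\cap C^{-1}V,\qquad\Gamma(V)=V+AV^\circ .
\]
Thus $\B_2^\circ$ consists of the directions $e$ such that the leader actuates both $e$ and its noise direction $Ce$. The map $\Gamma$ is monotone and $\Gamma^{n+1}(V)=\Gamma^n(V)$. Since $(V^\circ)^\perp=V^\perp+C^\top V^\perp$, there is a matrix $F_V$ such that
\begin{equation}\label{FV}
\im F_V\subset V^\perp,\qquad f-C^\top F_Vf\in V^\perp\quad\text{for all }f\perp V^\circ.
\end{equation}

\section{Dual FBSDE for the Follower}

In this section, we turn (AE) and (NE) into statements about an FBSDE and prove the estimates needed later. Condition $(\mathbf{H1})$ is assumed throughout.

First, $E_1\ge\epsilon_1I$ almost everywhere. Indeed, if $u_1$ is supported in a time interval of length $h$, the state terms of $J_1(0;u_1,0)$ are at most $Kh\|u_1\|^2$. Thus $\ip{E_1u_1}{u_1}_2\ge(\epsilon_1-Kh)\|u_1\|^2$. Summing over a partition and letting $h\to0$ gives the claim.

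The follower's first order condition is $u_1^*=E_1^{-1}B_1^\top p$, where
\[
dp=[D_1X^*-A^\top p-C^\top q]dt+q\,dW,\qquad p(T)=-G_1X^*(T).
\]
Following \cite{Gou2}, we eliminate the response from the constraints by a dual FBSDE:
\begin{equation}\label{dual}
\begin{cases}
dY=[AY+B_1\bar u]dt+CY\,dW,\qquad\bar u=E_1^{-1}(B_1^\top P-\beta),\\
dP=[D_1Y+\alpha-A^\top P-C^\top Q]dt+Q\,dW,\\
Y(0)=0,\qquad P(T)=-G_1Y(T)-\delta.
\end{cases}
\end{equation}
A solution is always understood to have $Y,P$ continuous and adapted with square integrable suprema, and $Q\in\LL^2_\F([0,T],\R^n)$.

\begin{lem}\label{duality}
For all square integrable $(\alpha,\beta,\delta)$, system \eqref{dual} has a solution. Every solution satisfies
\begin{equation}\label{identity}
\ip{X^*}{\alpha}_2+\ip{u_1^*}{\beta}_2+\ip{X^*(T)}{\delta}_2=-\ip{\xi}{P(0)}-\ip{u_2}{B_2^\top P}_2 .
\end{equation}
\end{lem}
\begin{proof}
System \eqref{dual} is the first order condition for minimizing the uniformly convex functional $J_1(0;u,0)+2[\ip{X}{\alpha}_2+\ip{u}{\beta}_2+\ip{X(T)}{\delta}_2]$, so it has a solution. Since $\ip{B_1\bar u}{p}=\ip{B_1^\top P-\beta}{u_1^*}$, the drift of $\ip{X^*}{P}-\ip{p}{Y}$ is $\ip{X^*}{\alpha}+\ip{u_1^*}{\beta}+\ip{u_2}{B_2^\top P}$. Its initial and terminal values are $\ip{\xi}{P(0)}$ and $-\ip{X^*(T)}{\delta}$. Taking expectations gives \eqref{identity}.
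\end{proof}

For terminal constraints, put $S_1=B_1E_1^{-1}B_1^\top$ and consider, with no terminal condition,
\begin{equation}\label{hom}
\begin{cases}
dY=[AY+S_1P]dt+CY\,dW,\qquad Y(0)=0,\\
dP=[D_1Y-A^\top P-C^\top Q]dt+Q\,dW.
\end{cases}
\end{equation}
We call a solution of \eqref{hom} \emph{hidden} if $B_2^\top P=0$, and \emph{blocking} if it is hidden and $P(0)\ne0$.

\begin{lem}\label{criteria}
{\rm(i)} If every hidden solution is zero, then (AE) holds.

{\rm(ii)} If $|P(0)|\le K\|B_2^\top P\|$ for all solutions of \eqref{hom}, then (NE) holds.

{\rm(iii)} If a blocking solution exists, then (AE) and (NE) both fail.
\end{lem}
\begin{proof}
(i) By \eqref{identity}, a terminal weight $\delta$ has $\widetilde\rho=-B_2^\top P$. The linear map $\delta\mapsto\widetilde\rho$ is therefore injective, and \eqref{S0} applies.

(ii) The functional $B_2^\top P\mapsto-\ip{\xi}{P(0)}$ is well defined and bounded on a subspace of $\U_2$. Represent it by $u_2\in\U_2$. Then \eqref{identity} gives $\ip{X^*(T)}{\delta}_2=0$ for all $\delta$.

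(iii) Take $\delta=-P(T)-G_1Y(T)$ and $\xi=P(0)$. Then $\ip{X^*(T)}{\delta}_2=-|P(0)|^2\ne0$ for every $u_2$.
\end{proof}

In the rest of this section the plant is constant. Suppose that a solution of \eqref{hom} satisfies $P\perp V$ for a subspace $V$. The diffusion and the drift of $\ip{v}{P}$ vanish for $v\in V$. Hence $Q\perp V$ and
\begin{equation}\label{step}
\ip{Av}{P}=\ip{D_1v}{Y}\quad\text{a.e., for all }v\in V^\circ.
\end{equation}
By induction,
\begin{equation}\label{propagate}
Y=0\ \text{ and }\ P\perp V\quad\Longrightarrow\quad P\perp\Gamma^n(V).
\end{equation}

We need a quantitative form of this argument. Let $\RR\subset\R^{2n}$ be a subspace containing $\{0\}\times\B_2$. Let $Z$ be the orthogonal projection of $(Y,P)$ onto $\RR$, and write $dZ=b\,dt+\sigma\,dW$. Assume that
\begin{equation}\label{closed}
|b|\le K(|Z|+|\sigma|)\quad\text{for all solutions of \eqref{hom}}.
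\end{equation}
This is true for $\RR=\R^{2n}$. The It\^o formula gives $\frac{d}{dt}\E|Z|^2\ge-K\E|Z|^2+\frac12\E|\sigma|^2$, and therefore
\begin{equation}\label{energy}
\|Z(s)\|+\|Z\|_{s,t}+\|b\|_{s,t}+\|\sigma\|_{s,t}\le K\|Z(t)\|,\qquad0\le s<t\le T.
\end{equation}

Consider processes $F,F'$ attached to each solution and bounded by $K(|Z|+|\sigma|)$. Write $F\prec F'$ if there are $K,N>0$ and $\nu\in(0,1)$ such that
\[
\|F\|_{s+\eta,t-\eta}\le K\eta^{-N}\|F'\|_{s,t}^{\nu}\,\|Z(t)\|^{1-\nu}
\]
for all solutions, all $0\le s<t\le T$ and all $0<2\eta<t-s$. By \eqref{energy}, $F\prec F$, and $\nu$ can always be decreased. Using $\eta/2$ twice shows that $\prec$ is transitive. We call $F$ \emph{visible} if $F\prec B_2^\top P$. Finite tuples of visible processes, and their linear combinations with bounded coefficients, are visible.

Part (iii) of the next lemma is a form of the telescoping argument of \cite{Miller,PW}.

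\begin{lem}\label{visible}
Assume \eqref{closed}. Let $z,z'$ be fixed real linear functions of $Z$, with $dz=g\,dt+\varsigma\,dW$.

{\rm(i)} If $z$ is visible, so is $\varsigma$.

{\rm(ii)} If $z$ and $g-z'$ are visible, so is $z'$.

{\rm(iii)} If $Z$ is visible, then $|Z(0)|\le K\|B_2^\top P\|$ for all solutions, and $Z=0$ for hidden solutions.
\end{lem}
\begin{proof}
Let $\chi$ be the piecewise linear function which vanishes at $s$ and $t$ and equals $1$ on $[s+\eta,t-\eta]$. Applying the It\^o formula to $\chi z^2$ and to $\chi zz'$, and using \eqref{energy}, we get
\begin{align*}
\E\int_s^t\chi\varsigma^2dr&\le K\eta^{-1}\|z\|_{s,t}\|Z(t)\|,\\
\E\int_s^t\chi z'^2dr&\le K\eta^{-1}\big(\|z\|_{s,t}+\|\varsigma\|_{s,t}+\|g-z'\|_{s,t}\big)\|Z(t)\|.
\end{align*}
This proves (i) and (ii).

For (iii), take $\eta=(t-s)/4$ and use $\|Z(s)\|\le K\|Z(r)\|$ for $r\ge s$. With a new $N$, we obtain
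\[
\|Z(s)\|\le K(t-s)^{-N}\|B_2^\top P\|^\nu\|Z(t)\|^{1-\nu}.
\]
So hidden solutions have $Z=0$. Iterating along $t_k=T(1-2^{-k})$ gives
\[
|Z(0)|\le\|Z(t_j)\|^{(1-\nu)^j}\prod_{k=0}^{j-1}\big(K2^{Nk}\|B_2^\top P\|^\nu\big)^{(1-\nu)^k}.
\]
The norms $\|Z(t_j)\|$ are bounded, $\sum_kk(1-\nu)^k<\infty$, and $\sum_k\nu(1-\nu)^k=1$. Letting $j\to\infty$ ends the proof.
\end{proof}

We now introduce roughness, in the sense of Hairer and Pillai \cite{HP}.

\begin{defn}
Let $\theta\in(0,1)$. A function $w\in C^\theta([0,T],\R^n)$ is \emph{$\theta$-rough} if there is $c>0$ such that the oscillation of $\ip{w(\cdot)}{x}$ on $J$ is at least $c|J|^\theta|x|$, for every interval $J\subset[0,T]$ and every $x\in\R^n$.
\end{defn}

For a unit vector $e$, put $\Sigma(v)=ve^\top+ev^\top-\ip{v}{e}ee^\top$. Then $\Sigma(v)\in\Sn$ and $\Sigma(v)e=v$.

\begin{lem}\label{generic}
For $\theta\in(0,1)$ and a unit vector $e$, the set of $D$ such that $De$ is $\theta$-rough is open and dense in $C^\theta([0,T],\Sn)$.
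\end{lem}
\begin{proof}
Openness is immediate. For density we perturb Faber--Schauder coefficients; see \cite{Cies}. For a dyadic subinterval $J=[s,t]$ of $[0,T]$, put $c_J(w)=w(\frac{s+t}2)-\frac12(w(s)+w(t))$. Let $\Lambda_J$ be the tent function of height one on $J$. Then $c_{J'}(\Lambda_J)$ is $1$ if $J'=J$ and $0$ otherwise.

Let $J_1,\dots,J_n$ be the first $n$ dyadic subintervals of $J$ of length $2^{-n}|J|$, and let $M_J$ be the matrix with columns $c_{J_i}(De)$. Let $O_J$ be an orthogonal factor in a polar decomposition of $M_J$. All singular values of $M_J+\varepsilon|J|^\theta O_J$ are at least $\varepsilon|J|^\theta$. Put
\[
v=\sum_J|J|^\theta\sum_{i=1}^n\Lambda_{J_i}O_J\ee_i .
\]
The tents of one generation have disjoint interiors, and $\sum_k2^{-k\theta}\min(1,2^kh)\le Kh^\theta$. Hence $v\in C^\theta$. The function $w=De+\varepsilon v$ satisfies $\max_i|\ip{c_{J_i}(w)}{x}|\ge\varepsilon n^{-1/2}|J|^\theta|x|$ for every dyadic $J$. Every interval contains a dyadic one of at least a quarter of its length. So $w=(D+\varepsilon\Sigma(v))e$ is $\theta$-rough for every $\varepsilon>0$.
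\end{proof}

The next estimate is the key step. It recovers the whole vector $Y$ from two scalar processes, in the spirit of Norris' lemma \cite{Norris,HP}. Conditioning removes the Brownian increments, which is why every $\theta<1$ is allowed.

\begin{prop}\label{key}
Let $D_1\in C^\theta([0,T],\Sn)$, and let $D_1e$ be $\theta$-rough. Let $(Y,P,Q)$ solve \eqref{dual} with $\ip{\alpha}{e}=0$, and let $b$ be the drift of $(Y,P)$. For $0\le s<t\le T$ and $0<h<t-s$,
\begin{equation}\label{keyest}
\|Y\|_{s,t-h}\le Kh^{1-\theta}\Big(h^{-2}\|\ip{e}{P}\|_{s,t}+h^{-1}\|\ip{Ce}{Q}\|_{s,t}+\|b\|_{s,t}\Big).
\end{equation}
\end{prop}
\begin{proof}
Put $w=D_1e$ and fix $r\in[s,t-h]$. Given a unit vector $x$, choose $r_1,r_2$ in the middle third of $[r,r+h]$ with $\ip{w(r_1)-w(r_2)}{x}\ge c(h/3)^\theta$. Let $\varphi$ be the difference of the tent-shaped probability densities with half-width $\kappa h$ and centres $r_1,r_2$. Since $w$ is $\theta$-H\"older, we can fix $\kappa\in(0,1/3)$ and $c'>0$, independent of $r,h,x$, such that
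\[
\int\varphi=0,\quad|\varphi|\le\frac Kh,\quad|\varphi'|\le\frac K{h^2},\quad\Big|\int\varphi w\Big|\le Kh^\theta,\quad\Big\langle\int\varphi w,x\Big\rangle\ge2c'h^\theta .
\]
Taking $x$ in a sufficiently fine finite net of the unit sphere, we obtain finitely many deterministic functions $\varphi_j$ of this kind with
\begin{equation}\label{net}
\max_j\Big|\Big\langle\int\varphi_jw,y\Big\rangle\Big|\ge c'h^\theta|y|\qquad\text{for all }y\in\R^n.
\end{equation}

By \eqref{dual},
\[
d\ip{e}{P}=\big[\ip{w}{Y}-\ip{Ae}{P}-\ip{Ce}{Q}\big]dt+\ip{e}{Q}dW.
\]
Multiply by $\varphi_j$, integrate by parts over $[r,r+h]$, and apply $\E_r$. For $r'\in[r,r+h]$, replacing $\E_r(Y,P)(r')$ by $(Y,P)(r)$ causes an error of at most $\E_r\int_r^{r+h}|b|$. The term $\ip{Ae}{P(r)}$ drops out because $\int\varphi_j=0$. Since $w$ is deterministic and $\int|\varphi_j|\le2$, inequality \eqref{net} gives
\[
h^\theta|Y(r)|\le K\,\E_r\int_r^{r+h}\big(h^{-2}|\ip{e}{P}|+h^{-1}|\ip{Ce}{Q}|+|b|\big)dr'.
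\]
Taking the $\LL^2$ norm in $(r,\omega)$ proves \eqref{keyest}.
\end{proof}

\section{Enforceability for the Leader}

In this section, we first treat one fixed family of constraints and then turn to Problem \ref{problem}. Take $\xi=0$ and let $u_1$ be free in \eqref{rho}. Then $\sum_i\lambda_i\rho_i$ becomes a linear functional $\ip{c_1\lambda}{u_1}_2+\ip{c_2\lambda}{u_2}_2$ on $\U_1\times\U_2$. We call the constraints \emph{jointly independent} if this functional is nonzero for all $\lambda\ne0$. This means that two cooperating players could give them arbitrary values.

\begin{thm}\label{fixed}
Let the plant be random, with $B_1$ injective and $B_2\ne0$ almost everywhere. Fix $E_1$, $G_1$ and the constraints \eqref{rho}. Let $\mathcal D\subset\LL^\infty_\F([0,T],\Sn)$ be the open set of weights $D_1$ satisfying $(\mathbf{H1})$. If the constraints are jointly independent, then $\widetilde\rho_1,\dots,\widetilde\rho_l$ are linearly independent for all $D_1$ in an open dense subset of $\mathcal D$, and there $S_0>0$ whenever $(\mathbf{H2})$ holds. Otherwise they are linearly dependent for all $D_1\in\mathcal D$.
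\end{thm}
\begin{proof}
Take $\xi=0$. Write $X=L_1u_1+L_2u_2$, and let $M_1$ be the self-adjoint operator of the form $J_1(0;\cdot,0)$. The response is $u_1^*=N(D_1)u_2$, where the operator $N(D_1)$ is differentiable in $D_1$. By the first order condition, the derivative of $u_1^*$ in a direction $\Delta$ is $-M_1^{-1}L_1^*(\Delta X^*)$. Put
\[
R(D_1)\lambda=\sum_i\lambda_i\widetilde\rho_i=N(D_1)^*c_1\lambda+c_2\lambda .
\]
The last assertion of the theorem follows at once. Also, the set where $R$ is injective is open.

To prove density, take $D_1$ for which $R=R(D_1)$ has maximal rank within a given nonempty open subset of $\mathcal D$. Suppose that $R\lambda=0$. For each $\Delta$, the derivative of $R\lambda$ in the direction $\Delta$ lies in $\im R$, since otherwise the rank would increase. Put $\bar u=-M_1^{-1}c_1\lambda$ and $Y=L_1\bar u$. For every $u_2\perp\im R$ and every $\Delta$, we get $\ip{\Delta X^*}{Y}_2=0$. Thus $X^*Y^\top+YX^{*\top}=0$, so $X^*=0$ on $\{Y\ne0\}$. This set has open time sections, so the drift of $X^*$ vanishes on it:
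\begin{equation}\label{cancel}
B_2u_2=-B_1u_1^*\quad\text{a.e. on }\{Y\ne0\},\qquad\text{for all }u_2\perp\im R.
\end{equation}

Suppose that $Y\ne0$. Then the set $\{Y\ne0,\ |B_2v|\ge c\}$ has positive measure for some unit vector $v$ and some $c>0$. For any $h>0$, so does its intersection with some time interval of length at most $h$. The controls parallel to $v$ and supported in this intersection form an infinite-dimensional space. Hence one of them, $u_2\ne0$, is orthogonal to $\im R$. By \eqref{cancel},
\[
c\|u_2\|\le K\|u_1^*\|\le K\Big(\E\sup_t|(L_2u_2)(t)|^2\Big)^{1/2}\le K\sqrt h\,\|u_2\|,
\]
which is false for small $h$. So $Y=0$, and $\bar u=0$ because $B_1$ is injective. Therefore $c_1\lambda=0$ and $c_2\lambda=R\lambda=0$. Joint independence gives $\lambda=0$.
\end{proof}

From now on the plant is constant. To treat all terminal constraints at once, we need the following conditions.

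\medskip
\noindent$(\mathbf{C1})$ $\Gamma^n(\B_1+\B_2)=\R^n$.

\noindent$(\mathbf{C2})$ $\B_2^\circ\ne\{0\}$.
\medskip

Condition $(\mathbf{C1})$ is the approximate controllability condition of \cite{BQT}, written in terms of orthogonal complements, for one controller who holds both inputs. Condition $(\mathbf{C2})$ holds, for instance, if $C$ is diagonal and the leader actuates one coordinate. Our first main result is as follows.

\begin{thm}\label{some}
For a constant plant, the following are equivalent:
\begin{itemize}
\item[\rm(a)] (AE) holds for some follower;
\item[\rm(b)] (NE) holds for some follower;
\item[\rm(c)] $(\mathbf{C1})$ and $(\mathbf{C2})$ hold.
\end{itemize}
Suppose that they hold. For every $\theta\in(0,1)$, there is an open dense subset of $C^\theta([0,T],\Sn)$ such that (AE) and (NE) hold for every follower whose weight $D_1$ lies in it. There is also an open dense subset of $\LL^\infty_\F([0,T],\Sn)$ such that (AE) holds for every follower whose weight $D_1$ lies in it.
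\end{thm}
\begin{proof}
\emph{Step 1: necessity of (c).} Fix any follower. Suppose that $V=\Gamma^n(\B_1+\B_2)\ne\R^n$. Since $AV^\circ\subset V$, we have $A^\top P\perp V^\circ$ whenever $P\in V^\perp$. By \eqref{FV},
\begin{equation}\label{free}
dP=-[A^\top P+C^\top Q]dt+Q\,dW,\qquad Q=-F_VA^\top P,
\end{equation}
is a linear SDE in $V^\perp$. Any solution with $P(0)\in V^\perp\setminus\{0\}$, together with $Y=0$, is blocking.

Suppose instead that $V=\B_2$ has $V^\circ=\{0\}$. Then $V\ne\R^n$. Solve \eqref{hom} forward with $Q=F_V(D_1Y-A^\top P)$ and $P(0)\in V^\perp\setminus\{0\}$. By \eqref{FV}, $P$ stays in $V^\perp$, so this solution is blocking. By Lemma \ref{criteria}(iii), each of (a) and (b) implies (c).

\emph{Step 2: H\"older weights.} Assume (c), fix a unit vector $e\in\B_2^\circ$, and let $D_1\in C^\theta$ be such that $D_1e$ is $\theta$-rough. We use Lemma \ref{visible} with $Z=(Y,P)$. Since $e,Ce\in\B_2$, part (i) shows that $F=(\ip{e}{P},\ip{Ce}{Q})$ is visible.

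By \eqref{energy}, $\|F\|_{s,t}\le K_0\|Z(t)\|$ for some $K_0$. In \eqref{keyest} take $h=\eta\,(\|F\|_{s,t}/(K_0\|Z(t)\|))^{1/2}\le\eta$, or let $h\to0$ if $\|F\|_{s,t}=0$. This gives
\[
\|Y\|_{s,t-\eta}\le K\eta^{-2}\|F\|_{s,t}^{(1-\theta)/2}\|Z(t)\|^{(1+\theta)/2},
\]
so $Y$ is visible.

The drift of $\ip{Y}{P}$ is $\ip{S_1P}{P}+\ip{D_1Y}{Y}$, and $|B_1^\top P|^2\le K\ip{S_1P}{P}$. With $\chi$ as in the proof of Lemma \ref{visible}, the It\^o formula for $\chi\ip{Y}{P}$ yields
\[
\E\int_s^t\chi|B_1^\top P|^2dr\le K\eta^{-1}\|Y\|_{s,t}\|Z(t)\|.
\]
Thus $B_1^\top P$ is visible.

Let $V$ be the subspace of all $v$ for which $\ip{v}{P}$ is visible. It contains $\B_1+\B_2$. For $v\in V^\circ$, the drift of $\ip{v}{P}$ is the sum of $-\ip{Av}{P}$ and the visible process $\ip{D_1v}{Y}-\ip{Cv}{Q}$. Lemma \ref{visible}(ii) gives $Av\in V$. Hence $\Gamma(V)=V$, and $V=\R^n$ by $(\mathbf{C1})$.

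So $Z$ is visible. Lemmas \ref{visible}(iii) and \ref{criteria} give (AE) and (NE). By Lemma \ref{generic}, these weights form an open dense set. One of them is positive definite, and with $E_1=I$, $G_1=0$ it satisfies $(\mathbf{H1})$. Thus (c) implies (a) and (b).

\emph{Step 3: bounded random weights.} Let $\mathcal G$ consist of the $D_1$ for which there is $c>0$ such that, almost surely, the essential oscillation of $\ip{D_1e}{x}$ on every interval is at least $c|x|$ for all $x$. This set is open.

To see that it is dense, it suffices to approximate a weight $D$ with finitely many values. Partition $[0,T]$ into Borel sets $T_0,\dots,T_n$, each meeting every interval in positive measure. Put $v=\ee_j$ on $T_j$, with $\ee_0=0$. For any values $w_0,\dots,w_n$ of $De$, the determinant of the vectors $w_j-w_0+\varepsilon\ee_j$, $1\le j\le n$, is a monic polynomial in $\varepsilon$. So for all small $\varepsilon>0$, all the finitely many simplices with vertices $w_j+\varepsilon\ee_j$ are nondegenerate. On every interval, each path of $De+\varepsilon v$ takes the vertices of one such simplex on sets of positive measure. Hence $D+\varepsilon\Sigma(v)\in\mathcal G$.

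Let $D_1\in\mathcal G$ and consider a hidden solution. By \eqref{step}, $\ip{D_1e}{Y}=\ip{Ae}{P}$ almost everywhere. Since $Y$ and $P$ are continuous, the essential oscillation of $\ip{D_1(\cdot)e}{Y(t)}$ tends to zero on intervals shrinking to $t$. Thus $Y=0$. Then $S_1P=0$, so $B_1^\top P=0$. Now \eqref{propagate} and $(\mathbf{C1})$ give $P=0$, and Lemma \ref{criteria}(i) gives (AE).
\end{proof}

Even without $(\mathbf{C1})$, the leader can nearly dictate the strategy of a follower with a rough weight.

\begin{cor}\label{takeover}
Let the plant be constant with $B_1$ injective, and let $e\in\B_2^\circ$ be a unit vector. Consider a follower with $D_1\in C^\theta([0,T],\Sn)$ and $D_1e$ $\theta$-rough. Let $X$ be the state for any $\xi$ and any pair $(u_1,u_2)\in\U_1\times\U_2$. For every $\varepsilon>0$, the leader has a strategy whose response satisfies
\[
\|u_1^*-u_1\|+\|X^*(T)-X(T)\|+\|(I-ee^\top)(X^*-X)\|<\varepsilon .
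\]
\end{cor}
\begin{proof}
Take $(\alpha,\beta,\delta)$ with $\ip{\alpha}{e}=0$ such that the left side of \eqref{identity} does not depend on the leader's strategy. Then $B_2^\top P=0$, so $\ip{e}{P}=\ip{Ce}{Q}=0$. Letting $h\to0$ in \eqref{keyest} gives $Y=0$. Hence $\bar u=0$, that is, $B_1^\top P=\beta$. The It\^o formula for $\ip{X}{P}$ now gives
\[
\ip{X}{\alpha}_2+\ip{u_1}{\beta}_2+\ip{X(T)}{\delta}_2=-\ip{\xi}{P(0)},
\]
which is the same value as in \eqref{identity}. So no continuous linear functional separates $((I-ee^\top)X,u_1,X(T))$ from the affine space of the triples which the leader can induce.
\end{proof}

We next ask when no follower can block the leader. Let $\K_j=\B_2+A\B_2+\dots+A^{j-1}\B_2$, with $\K_0=\{0\}$. We need one more condition.

\medskip\noindent$(\mathbf{C3})$ $\B_1\subset\B_2+A\B_2^\circ$.\medskip

It says that the follower acts at most one integration away from the leader. For $C=0$ it is a linear form of the extended matching condition of adaptive control \cite{KKM}.

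\begin{thm}\label{every}
Let the plant be constant. If $(\mathbf{C1})$ and $(\mathbf{C3})$ hold, then (AE) holds for every follower. If $\rank B_2=1$, or if $C\K_j\subset\K_j$ for all $j$, then the following are equivalent:
\begin{itemize}
\item[\rm(a)] (AE) holds for every follower;
\item[\rm(b)] (NE) holds for every follower;
\item[\rm(c)] $(\mathbf{C1})$ and $(\mathbf{C3})$ hold.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: (c) implies (a), for any constant plant.} Conditions $(\mathbf{C1})$ and $(\mathbf{C3})$ give $\Gamma^n(\B_2)=\R^n$. For a hidden solution, \eqref{step} and $(\mathbf{C3})$ give $|B_1^\top P|\le K|Y|$. Since $Y(0)=0$, Gronwall's inequality gives $Y=0$. Then $P=0$ by \eqref{propagate}.

\emph{Step 2: a reduction.} Each of (a) and (b) also implies $\Gamma^n(\B_2)=\R^n$. Otherwise, for the follower $(0,I,0)$, equation \eqref{free} with $V=\Gamma^n(\B_2)$ and the first equation of \eqref{hom} give a blocking solution. So we may assume $\Gamma^n(\B_2)=\R^n$, and then $(\mathbf{C1})$ holds.

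Let $\rank B_2=1$, and suppose that $j$ is the first index with $C\K_j\not\subset\K_j$. Then $\K_j^\circ=\K_{j-1}$, because $\dim\K_j\le\dim\K_{j-1}+1$. Hence $\Gamma(\K_j)=\K_j\ne\R^n$, a contradiction. In both cases of the theorem, therefore, all $\K_j$ are $C$-invariant, $\K_n=\R^n$, and $(\mathbf{C3})$ reads $\B_1\subset\K_2$.

\emph{Step 3: (c) implies (b).} Let $\Pi_j$ be the orthogonal projection onto $\K_j$. For a solution of \eqref{hom}, put $P_j=\Pi_jP$, $Q_j=\Pi_jQ$ and $R_j=\Pi_jA^\top P_{j+1}$, and write $dP_j=g_jdt+Q_jdW$. Since $C\K_j\subset\K_j$ and $\K_{j+1}=\K_j+A\K_j$,
\begin{equation}\label{levels}
|g_j+R_j|\le K(|Y|+|Q_j|),\qquad|P_{j+1}|\le K(|P_j|+|R_j|).
\end{equation}
Put $\vartheta=T-t$, $\chi_j=\vartheta^{2j}e^{-\lambda t}$ with $\lambda>0$, and
\[
N_j=\|\vartheta^{j-1}P_j\|+\|\vartheta^{j-1/2}Q_j\|+|P_j(0)|.
\]
We claim that $\sum_{j\le n}N_j\le K\|P_1\|$. If not, there is a sequence of solutions with $\sum_{j\le n}N_j=1$ and $\|P_1\|\to0$. Along it every $N_j$ is bounded, including those with $j>n$.

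Since $|B_1^\top P|\le K|P_2|$ and $\chi_1'\le-\lambda\chi_1$, the It\^o formula for $\chi_1|Y|^2$ gives
\begin{equation}\label{carl}
(\lambda-K)\,\E\int_0^T\chi_1|Y|^2dt\le K\,\E\int_0^T\chi_1|P_2|^2dt,
\end{equation}
with $K$ independent of $\lambda$. So $\|\vartheta Y\|$ is bounded, and by \eqref{levels} so is each $\|\vartheta^jg_j\|$. The It\^o formula for $\vartheta^{2j-1}|P_j|^2$ gives
\[
T^{2j-1}|P_j(0)|^2+\|\vartheta^{j-1/2}Q_j\|^2\le(2j-1)\|\vartheta^{j-1}P_j\|^2+2\|\vartheta^{j-1}P_j\|\,\|\vartheta^jg_j\|.
\]
Thus $\|\vartheta^{j-1}P_j\|\to0$ implies $N_j\to0$. In particular $N_1\to0$.

Suppose that $N_j\to0$, and apply the It\^o formula to $\chi_j\ip{P_j}{R_j}$. For fixed $\lambda$, all terms other than $\E\int\chi_j\ip{g_j}{R_j}dt$ are bounded by a constant times $N_j(N_{j+1}+\|\vartheta^{j+1}g_{j+1}\|)$, which tends to zero. Then \eqref{levels} and Young's inequality give
\begin{equation}\label{climb}
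\E\int_0^T\chi_j|P_{j+1}|^2dt\le K\,\E\int_0^T\chi_j|Y|^2dt+o(1),
\end{equation}
again with $K$ independent of $\lambda$. For $j=1$ and a large fixed $\lambda$, \eqref{carl} and \eqref{climb} give $\|\vartheta Y\|\to0$. Then \eqref{climb} gives $N_j\to0$ for all $j$ by induction, a contradiction. So $|P(0)|\le N_n\le K\|B_2^\top P\|$, and Lemma \ref{criteria}(ii) gives (NE).

\emph{Step 4: a blocking follower when $\B_1\not\subset\K_2$.} Choose $p_0\perp\K_2$ with $|B_1^\top p_0|=1$. Take $E_1=I$ and $G_1=0$, so that $\ip{S_1p_0}{p_0}=1$. We first construct $(Y,P,Q)$ and then choose $D_1$ to fit it.

Let $\mu\ge k\ge1$ be constants. In this step $K$ depends on neither of them. Let $\mathsf m=e^{k^2t/2}\cos(kW)$, which is a martingale. Up to its first zero, solve pathwise
\[
\dot\kappa=\mu H/\mathsf m,\qquad\dot H=r:=\mathsf m\kappa,\qquad\kappa(0)=1,\quad H(0)=0.
\]
Let $\tau$ be the first time at which $r=kH$, and $\tau=T$ if there is none. Before $\tau$ we have $0\le H\le r/k$, and so $1\le\kappa\le e^{\mu T/k}$. Since $H$ is increasing and positive for $t>0$, the time $\tau$ precedes the first zero of $\mathsf m$. On $[0,\tau]$, therefore,
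\[
|W|\le\frac{\pi}{2k},\qquad H\le\frac rk,\qquad dr=\mu H\,dt+\kappa\,d\mathsf m .
\]

Put $U=e^{CW}$, $A_0=A-\frac12C^2$ and $\Pi=I-\Pi_1$. On $[0,\tau]$, define
\begin{gather*}
Y=Uy,\qquad P=(U^\top)^{-1}(rp_0+z),\\
\dot y=U^{-1}(A_0Y+S_1P),\qquad\dot z=-U^\top\Pi A_0^\top P,\qquad y(0)=z(0)=0.
\end{gather*}
Then $Y$ satisfies the first equation of \eqref{hom}. The subspaces $\K_1^\perp$ and $\K_2^\perp$ are $C^\top$-invariant. Hence $P\in\K_1^\perp=\B_2^\perp$ and $\Pi_1A_0^\top(U^\top)^{-1}p_0=0$. By the It\^o formula, $dP=[f-A^\top P-C^\top Q]dt+Q\,dW$, where $Q$ is bounded and
\[
f=\mu H(U^\top)^{-1}p_0+\Pi_1A_0^\top(U^\top)^{-1}z .
\]

Gronwall's inequality gives $|y|+|z|\le KH$. Also $|U^{\pm1}-I|\le K/k$, and so $|\dot y-rS_1p_0|\le Kr/k$. Consequently, on $(0,\tau]$,
\begin{equation}\label{cone}
\Big|\frac YH-S_1p_0\Big|+\Big|\frac Pr-p_0\Big|+\Big|\frac f{\mu H}-p_0\Big|\le\frac Kk .
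\end{equation}
Fix $k$ so large that $\ip{f}{Y}\ge\mu H^2/2$ and $\ip{P}{Y}\ge rH/2$. On $(0,\tau]$, define
\[
D_1=\frac{ff^\top}{\ip{f}{Y}}+\mu\Big(I-\frac{YY^\top}{|Y|^2}\Big).
\]
Then $D_1Y=f$. The matrix $D_1/\mu$ is a continuous positive definite function of $(f/(\mu H),Y/H)$, which ranges over a compact set independent of $\mu$. Hence $K^{-1}\mu I\le D_1\le K\mu I$.

On $\{\tau<T\}$ put $\Theta=P(\tau)P(\tau)^\top/\ip{P(\tau)}{Y(\tau)}$, and put $\Theta=0$ elsewhere. By \eqref{cone}, $0\le\Theta\le KkI$. On $(\tau,T]$, let $Y$ solve $dY=(A+S_1\Theta)Y\,dt+CY\,dW$, and set
\[
P=\Theta Y,\qquad Q=\Theta CY,\qquad D_1=\Theta A+A^\top\Theta+C^\top\Theta C+\Theta S_1\Theta .
\]
Then $D_1$ is bounded, $P$ is continuous at $\tau$, and $(Y,P,Q)$ solves \eqref{hom} on $[0,T]$. Moreover $B_2^\top P=0$ and $P(0)=p_0\ne0$.

It remains to check $(\mathbf{H1})$. Let $X$ be the state for $\xi=0$, $u_1=u$ and $u_2=0$. The It\^o formula for $\ip{\Theta X}{X}$ on $[\tau,T]$ gives
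\[
\E\int_\tau^T\big(\ip{D_1X}{X}+|u|^2\big)dt\ge\E\int_\tau^T|u-B_1^\top\Theta X|^2dt-Kk\,\E|X(\tau)|^2 .
\]
The It\^o formula for $|X|^2$ on $[0,\tau]$ gives $Kk\,\E|X(\tau)|^2\le\E\int_0^\tau(\frac12|u|^2+K'|X|^2)dt$, with $K'$ independent of $\mu$. Choose $\mu$ so large that $D_1\ge K'I$ on $(0,\tau]$. Then
\[
J_1(0;u,0)\ge\tfrac12\big\|u-\mathbf 1_{(\tau,T]}B_1^\top\Theta X\big\|^2\ge\epsilon_1\|u\|^2
\]
for some $\epsilon_1>0$, because a bounded feedback transformation has a bounded inverse on $\U_1$. So we have a follower with a blocking solution, and (a) and (b) both fail.
\end{proof}

\begin{remark}
For a leader with one input, Theorems \ref{some} and \ref{every} solve Problem \ref{problem} for constant plants. If $(\mathbf{C1})$ or $(\mathbf{C2})$ fails, every follower blocks her. If $(\mathbf{C1})$ and $(\mathbf{C3})$ hold, none does. In all other cases some follower blocks her, but generic followers do not.
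\end{remark}

For generic plants the intermediate case disappears, and the follower's actuators play no role in (AE).

\begin{thm}\label{majority}
Fix a constant matrix $B_2$. For all constant pairs $(A,C)$ outside a proper algebraic set, and for every constant $B_1$, the following holds. If $\rank B_2>n/2$, then (AE) holds for every follower. If $\rank B_2\le n/2$, then (AE) and (NE) fail for every follower.
\end{thm}
\begin{proof}
Let $m=\rank B_2$, and let $\Pi$ be the orthogonal projection onto $V=\B_2^\perp$. Let $\widehat A,\widehat C:\B_2\to V$ be the restrictions of $\Pi A$ and $\Pi C$. They are arbitrary $(n-m)\times m$ matrices, and $\B_2^\circ=\ker\widehat C$. If $2m\le n$, then $\widehat C$ is generically injective and Theorem \ref{some} applies. The case $m=n$ is trivial, since hidden solutions then have $P=0$.

Let $n/2<m<n$. We claim that generically
\begin{equation}\label{pencil}
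s_0\widehat A+s_1\widehat C\ \text{ has rank }n-m\ \text{ for all }(s_0,s_1)\in\mathbb C^2\setminus\{0\}.
\end{equation}
The exceptional set is algebraic, being the projection of an algebraic set along the projective line. It is proper, since $\widehat A=[I\ \ 0]$ and $\widehat C=[0\ \ I]$ satisfy \eqref{pencil}.

Assume \eqref{pencil}. A hidden solution has $P,Q\in V$ and $\widehat A^\top P+\widehat C^\top Q=(I-\Pi)D_1Y$. Let $L$ be a left inverse of $\widehat C^\top$, and put $M=-L\widehat A^\top$ and $\Lambda=\widehat A^\top+\widehat C^\top M$. Then
\begin{equation}\label{rigid}
|Q-MP|\le K|Y|\quad\text{a.e.},\qquad|\Lambda P|\le K|Y|\quad\text{for all }t.
\end{equation}
If $Mv=sv$ and $\Lambda v=0$ for a complex vector $v$, then $(\widehat A^\top+s\widehat C^\top)v=0$, so $v=0$. Hence the pair $(M,\Lambda)$ is observable.

Fix $s\in\R$ and a small $h>0$. By Girsanov's theorem there is an equivalent probability $\mathbb P_h$ under which $W^h(t)=W(t)-st/h$ is a Brownian motion on $[0,h]$. With $Z=(Y,P)$, equations \eqref{hom} and \eqref{rigid} give
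\begin{align*}
dY&=\Big[\frac shCY+O(|Z|)\Big]dt+O(|Z|)\,dW^h,\\
dP&=\Big[\frac sh\big(MP+O(|Y|)\big)+O(|Z|)\Big]dt+O(|Z|)\,dW^h .
\end{align*}
By localization and Gronwall's inequality, $Z(t)$ is bounded in $L^2(\mathbb P_h)$, uniformly in $t\le h$ and in $h$. Variation of constants then shows, first, that $Y(t)$ is $O(\sqrt h)$ in $L^2(\mathbb P_h)$ on $[0,h]$, and second, that $P(h)-e^{sM}P(0)$ is $O(\sqrt h)$ there.

The inequality $|\Lambda P(h)|\le K|Y(h)|$ also holds $\mathbb P_h$-almost surely. Letting $h\to0$ gives $\Lambda e^{sM}P(0)=0$ for every $s$. By observability, $P(0)=0$. Since $|Q|\le K|Z|$, Gronwall's inequality gives $Z=0$, and Lemma \ref{criteria}(i) ends the proof.
\end{proof}

\begin{remark}
Take $n=5$, $\rank B_2=3$, $B_1=I$ and generic $(A,C)$. Then $\dim\Gamma(\B_2)\le4$, so $(\mathbf{C3})$ fails, yet (AE) holds for every follower. Thus the extra hypothesis in the second part of Theorem \ref{every} cannot be dropped.
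\end{remark}

Finally, we record a rank test for one given follower with constant weights. It is of the same type as the tests in \cite{BQT,Goreac,LW,ZG2}, and we use it in Section 5. Put $\RR_0=\{0\}\times\B_2$ and
\begin{equation}\label{algorithm}
\RR_{k+1}=\RR_k+\big\{(A^\top y+D_1v+C^\top y',\ S_1y-Av):(y,v)\in\RR_k,\ (y',Cv)\in\RR_k\big\}.
\end{equation}
These subspaces are stationary from $\RR=\RR_{2n}$ on. Let $\mathcal V$ be the projection of $\RR$ onto its second factor.

\begin{thm}\label{constant}
Let the plant, $D_1$ and $E_1$ be constant, and let $(\mathbf{H1})$ hold. Then each of (AE) and (NE) is equivalent to $\mathcal V=\R^n$.
\end{thm}
\begin{proof}
For $\zeta=(y,v)$, put $\ell_\zeta=\ip{y}{Y}+\ip{v}{P}$. By \eqref{hom}, its drift and diffusion are
\[
g_\zeta=\ip{A^\top y+D_1v}{Y}+\ip{S_1y-Av}{P}-\ip{Cv}{Q},\qquad\sigma_\zeta=\ip{C^\top y}{Y}+\ip{v}{Q}.
\]
If $\zeta'=(y',Cv)$ and $\zeta''$ is the vector in \eqref{algorithm}, then
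\begin{equation}\label{rec}
g_\zeta+\sigma_{\zeta'}=\ell_{\zeta''}.
\end{equation}

Suppose that $\mathcal V=\R^n$. Every $\zeta\in\RR$ has such a partner $\zeta'\in\RR$, so \eqref{rec} gives \eqref{closed}. By \eqref{rec}, Lemma \ref{visible}(i)--(ii) and induction on $k$, the projection $Z$ of $(Y,P)$ onto $\RR$ is visible. Also $|P|\le K(|Z|+|Y|)$. Lemma \ref{visible}(iii) now gives $|P(0)|\le K\|B_2^\top P\|$. For a hidden solution it gives $|P|\le K|Y|$, whence $Y=P=0$. So (AE) and (NE) hold.

Suppose that $\mathcal V\ne\R^n$. For a point $(Y,P)\in\RR^\perp$, consider the linear equations $g_\zeta+\sigma_{\zeta'}=0$, with $\zeta,\zeta'\in\RR$, in the unknown $Q$. They are solvable provided that the left side vanishes whenever its coefficient of $Q$ does. This is true by \eqref{rec}, since $\zeta''\in\RR$. Choose $Q$ linearly in $(Y,P)$. Then \eqref{hom} is a linear SDE in $\RR^\perp$. Starting from $(0,p_0)$ with $0\ne p_0\perp\mathcal V$ gives a blocking solution.
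\end{proof}

\section{Examples}

In this section, we give two examples. The first shows that the range $\theta<1$ in Theorem \ref{some} is sharp. The second shows that making the follower's control expensive need not protect the leader.

\begin{example}
In Example \ref{ex0}, $B_1=I$, $B_2=\ee_1$, $A=(\ee_2+\ee_3)\ee_1^\top$ and $C=\ee_3\ee_3^\top$. Conditions $(\mathbf{C1})$ and $(\mathbf{C2})$ hold, with $e=\ee_1$. The positive claims of that example therefore follow from Step 2 of the proof of Theorem \ref{some} and Corollary \ref{takeover}.

Now take any follower whose weight $D_1$ is deterministic and Lipschitz, and put $w=D_1e$. The vectors $e$, $Ae=\ee_2+\ee_3$ and $CAe=\ee_3$ form a basis. So the equations
\begin{gather*}
\ip{e}{Q}=0,\qquad\ip{Ae}{Q}=\ip{w}{CY},\\
\ip{CAe}{Q}=\ip{Ae}{D_1Y-A^\top P}-\ip{\dot w}{Y}-\ip{w}{AY+S_1P}
\end{gather*}
define $Q$ as a linear function of $(Y,P)$ with bounded coefficients. Solve \eqref{hom} with this $Q$ and $P(0)=\ee_2-\ee_3$. The process $\ip{Ae}{P}-\ip{w}{Y}$ starts at zero and has zero drift and diffusion. Hence $d\ip{e}{P}=0$, and the solution is blocking. Thus (AE) and (NE) fail for every such follower.
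\end{example}

\begin{example}
Consider the system
\[
dX_1=u_2\,dt,\qquad dX_2=X_1dt,\qquad dX_3=X_2dt,\qquad dX_4=(X_3+u_1)dt+X_4\,dW,
\]
and the cost $J_1=\E\int_0^T\big((X_1+X_4)^2+\mu u_1^2\big)dt$ with $\mu>0$. If the follower is idle, that is, if $D_1$ is replaced by $0$, then \eqref{algorithm} gives $\mathcal V=\R^4$. So the leader alone has both (AE) and (NE).

For the given cost, \eqref{algorithm} produces successively
\[
(0,\ee_1),\qquad(\ee_1+\ee_4,-\ee_2),\qquad(\ee_3,\ \ee_3+\mu^{-1}\ee_4).
\]
It then stops, because $C(\ee_3+\mu^{-1}\ee_4)=\mu^{-1}\ee_4$ is not in the span of $\ee_1$, $\ee_2$ and $\ee_3+\mu^{-1}\ee_4$. Thus $\dim\mathcal V=3$. By Theorem \ref{constant}, (AE) and (NE) fail for every $\mu>0$ and every $T>0$, although the follower's response tends to zero as $\mu\to\infty$.
\end{example}

\section{Conclusions}

This paper has studied which terminal constraints the leader of an LQ-SSDG can enforce when both players control the drift. For constant plants, two algebraic conditions characterize enforceability for some follower, and they already give enforceability for generic followers. For a leader with one input, a third condition characterizes enforceability against every follower. For generic constant plants, affine enforceability depends only on whether the leader actuates a majority of the state dimensions. For random plants with $B_1$ injective and $B_2\ne0$, a fixed family of constraints has $S_0>0$ for generic followers, whenever $S_0$ is defined, exactly when it is jointly independent.

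Some cases remain open. We have no criterion for enforceability against every follower which covers all plants with several leader inputs. When $\rank B_2>n/2$ in Theorem \ref{majority}, we obtain (NE) for all followers with constant $D_1$ and $E_1$, through Theorem \ref{constant}, but not for all followers. Games in which the players also control the diffusion are not treated.

\end{document}
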